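\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3.2cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Hyperbolic Interpolation Schedules]{Hyperbolic Interpolation Schedules and Sharp Averaged Lipschitz Bounds for General Targets}
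\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setcounter{tocdepth}{1}

\begin{abstract}
Chen, Vanden-Eijnden and Xu proposed choosing the schedule of a stochastic interpolant by minimizing the averaged squared Lipschitzness $A_2$ of its drift. They found the optimum for Gaussians with covariance at most the identity, and extended the resulting logarithmic bound to smooth, strongly log-concave targets. We treat every target with finite covariance $\Sigma$ and Fisher information matrix $J$. For an explicit family of hyperbolic schedules, the averaged square of the drift Jacobian is exactly an affine function of $\Sigma+J$. On the class $\Sigma+J\preceq 2\cosh(2\omega)\Id$, this gives the Gaussian bound $\omega^2$ in every direction, without any convexity, and only one schedule does so. We then determine how the optimal $A_2$ depends on the dimension $d$. Its square root is, in the worst case, $(1+o(1))\,\omega\sqrt d$ on the whole class, $\omega+\frac12\log d+O(1)$ on its log-concave members, and $\omega+\frac12\log\log d+O(1)$ on its smooth log-concave members. Hyperbolic schedules attain all three values. The lower bounds hold even for schedules tuned to the target.
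\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Context}
A flow-based generative model moves Gaussian noise to a target distribution by solving an ODE. The schedule by which noise is exchanged for signal is a free parameter, and it has a large effect on the regularity of that ODE. Chen, Vanden-Eijnden and Xu \cite{CVX} showed that for Gaussian targets a suitable schedule makes the Lipschitz constant of the drift logarithmic in the conditioning. Their experiments suggest that the benefit persists for multimodal and turbulent data, which satisfy no known curvature bound. This paper determines how much of the Gaussian result holds for general targets.

\subsection{Basics of stochastic interpolants}
Let $x_1\sim\mu^*$ and $z\sim\sfN(0,\Id)$ be independent vectors in $\bR^d$. A \emph{schedule} is a pair $\alpha,\beta\in C([0,1])$, positive and $C^1$ on $(0,1)$, with $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. This allows the square-root behavior at the endpoints that the optimizers in \cite{CVX} also have. The interpolant and its drift are
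\[
I_t=\alpha_tz+\beta_tx_1,\qquad b_t(x)=\bE[\dot I_t\mid I_t=x],
\]
and the ODE $\dot X_t=b_t(X_t)$ transports the laws of $I_t$ \cite{ABV}.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The Jacobian $\nabla b_t$ is symmetric. The criterion of \cite{CVX} and its matrix version are
\[
A_2=\int_0^1\bE\|\nabla b_t(I_t)\|^2\,\rd t,\qquad
\bA=\int_0^1\bE\big[(\nabla b_t(I_t))^2\big]\,\rd t .
\]
For a unit vector $e$, the number $e^T\bA e$ is the averaged squared derivative of the drift in direction $e$. We have
\begin{equation}\label{eq:sandwich}
\|\bA\|\le A_2\le\tr\bA,
\end{equation}
and the three quantities coincide when $d=1$.

Throughout, $\mu^*$ has a density $\rho$ with finite covariance and Fisher information,
\[
\Sigma=\Cov(x_1),\qquad J=\bE\big[\nabla\log\rho(x_1)\nabla\log\rho(x_1)^T\big].
\]

\subsection{This work}
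The result that we improve is \cite[Proposition 3.9]{CVX}. It states that a Gaussian with $\Sigma\preceq\Id$ and smallest eigenvalue $e^{-2\omega}$ has $\min A_2=\omega^2$. By \cite[Example 3.11]{CVX}, the upper bound extends to $\rho\propto e^{-V}$ with $\Id\preceq\nabla^2V\preceq e^{2\omega}\Id$. For $\omega>0$ we consider the classes
\begin{align*}
\mathcal F_\omega&=\{\mu^*:\ \Sigma+J\preceq2\cosh(2\omega)\,\Id\},\\
\mathcal L_\omega&=\{\mu^*\in\mathcal F_\omega:\ \mu^*\text{ is log-concave}\},\\
\mathcal S_\omega&=\{\mu^*\in\mathcal F_\omega:\ V\in C^2,\ 0\preceq\nabla^2V\preceq e^{2\omega}\Id\},\\
\mathcal C_\omega&=\{\mu^*:\ V\in C^2,\ e^{-2\omega}\Id\preceq\nabla^2V\preceq e^{2\omega}\Id\}.
\end{align*}
Each contains the next (see Example~\ref{ex:gauss}), and the smallest contains the targets of \cite{CVX} just described. Every target under consideration lies in some $\mathcal F_\omega$. For a class $\mathcal K$ put
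\[
\underline A(\mathcal K)=\sup_{\mu^*\in\mathcal K}\,\inf_{\alpha,\beta}A_2
\ \le\
\overline A(\mathcal K)=\inf_{\alpha,\beta}\,\sup_{\mu^*\in\mathcal K}A_2 .
\]
On the left the schedule may depend on the target. On the right one schedule serves the whole class. We prove the following.

\begin{itemize}
\item In Section~\ref{sec:identity}, we show that the schedule
\[
\alpha_t^2=\frac{\sinh(2\omega(1-t))}{\sinh2\omega},\qquad \beta_t^2=\frac{\sinh(2\omega t)}{\sinh2\omega}
\]
satisfies, for \emph{every} target,
\[
\bA=\omega^2\Id+\frac{\omega}{2\sinh2\omega}\big(\Sigma+J-2\cosh(2\omega)\Id\big).
\]

\item In Section~\ref{sec:minimax}, we deduce that $\bA\preceq\omega^2\Id$ on $\mathcal F_\omega$, and that this schedule is the unique minimax schedule for $\|\bA\|$ and for $\tr\bA$. In one dimension this solves the minimax problem for $A_2$ exactly.

\item In Section~\ref{sec:dimension}, we determine the worst-case $A_2$ in high dimension. Both $\underline A(\mathcal K)^{1/2}$ and $\overline A(\mathcal K)^{1/2}$ are given by the table
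\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
\mathcal C_\omega&\mathcal S_\omega&\mathcal L_\omega&\mathcal F_\omega\\ \hline
\omega&\omega+\frac12\log\log d+O(1)&\omega+\frac12\log d+O(1)&(1+o(1))\,\omega\sqrt d
\end{array}
\]
The $O(1)$ terms are bounded by universal constants for $\omega\ge\frac12$ and $d\ge3$. The last entry refers to $d\to\infty$ with any fixed $\omega>0$.
\end{itemize}

\subsection{Related work}
Tsimpos, Ren, Zech and Marzouk \cite{TRZM} obtained logarithmic Lipschitz constants by rescheduling a given transport map with bounded Jacobian spectrum. The log-concave bound in \cite{CVX} rests on the covariance estimates of \cite{GHJ}. Becker et al.\ \cite{Becker} showed that the schedule of \cite{CVX} is also optimal for the worst-case Lipschitz constant over Gaussians with precision spectrum in $[1,\kappa]$, and designed elliptic schedules by an analyticity criterion. Claustre et al.\ \cite{Claustre} study direction-dependent schedules for Gaussians. St\'ephanovitch \cite{Steph} proves spatially uniform Lipschitz estimates under structural assumptions on the target. Such uniform estimates fail in general \cite{BP}, so for general targets the average in $A_2$ is essential.

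The evolution of the posterior covariance comes from stochastic localization \cite{Eldan}. Together with the dissipation of Fisher information, it underlies the discretization bounds in \cite{Benton,CDG,Wainwright}. The closest result for general targets is that of Kong, Wang and Srikant \cite{KWS}. Using a schedule built from the whole Fisher information trajectory, they bound the KL error of an $n$-step SDE sampler by $d/n$ times a squared logarithm of the second moment, the Fisher information and $n$. Thus the order $d\log^2$ has appeared before, for a different criterion. The limit $\omega\to0$ of our identity is also known: it is the It\^o isometry for the F\"ollmer drift, as used in \cite{ELS}, and is linear in $\Sigma+J$. To our knowledge, the identity for $\omega>0$ and the minimax values above are new.

Our lower bound for general targets uses hierarchical Gaussian codes, whose phase transitions are studied in \cite{MGS,BS}, and a truncation argument from channel resolvability \cite{HV}. Codebooks serve as hard targets for diffusion models in \cite{XP,GJ}. In particular, Gao and Jiao \cite{GJ} show that the mean squared Frobenius norm of the posterior covariance, integrated over a fixed range of noise levels, has worst-case order $d$. Their codebooks have a transition window of width $d^{-1/2}$, in which a schedule tuned to the target could slow down. We spread the transitions over all noise levels, which defeats every schedule and gives the exact constant. Finally, our upper bound on $\mathcal S_\omega$ combines the method of Eldan \cite{Eldan} and Klartag and Lehec \cite{KL} with the recent third-moment bound of Letwin \cite{Letwin}.

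\section{An Exact Formula for Hyperbolic Schedules}

In this section we express the Jacobian through two matrices, compute their three quadratic integrals, and choose the schedule so that only these integrals enter $\bA$.

\subsection{From the drift to the posterior covariance}
For $s>0$ define
\[
Y_s=x_1+z/\sqrt s,\qquad P_s=\Cov(x_1\mid Y_s),\qquad Q_s=\Id-sP_s .
\]
With $s_t=\beta_t^2/\alpha_t^2$ we have $I_t=\beta_tY_{s_t}$. Eliminating $z$ from $\dot I_t$ gives
\[
b_t(x)=\frac{\dot\alpha_t}{\alpha_t}x+\Big(\dot\beta_t-\frac{\dot\alpha_t\beta_t}{\alpha_t}\Big)\bE[x_1\mid I_t=x].
\]
By Bayes' formula, the conditional mean has Jacobian $\beta_t\alpha_t^{-2}\Cov(x_1\mid I_t=x)$. Hence
\begin{equation}\label{eq:jac}
\nabla b_t(I_t)=\frac{\dot\alpha_t}{\alpha_t}\Id+\frac{\dot s_t}{2}P_{s_t}
=\frac{\dot\beta_t}{\beta_t}\,s_tP_{s_t}+\frac{\dot\alpha_t}{\alpha_t}\,Q_{s_t}.
\end{equation}

We use the standard covariance identity of stochastic localization \cite{Eldan,Benton}: for any target with finite second moment,
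\begin{equation}\label{eq:loc}
M(s):=\bE[P_s]=\Sigma-\int_0^s\bE[P_r^2]\,\rd r .
\end{equation}
It is obtained by realizing $Y_s$ as $x_1+B_s/s$ with an independent Brownian motion $B$. Then $Y_s$ is a sufficient statistic for $(Y_r)_{r\le s}$, and $\bE[x_1\mid Y_s]$ is a square-integrable martingale with differential $P_s\,\rd\bar B_s$, where $\bar B$ is the innovation Brownian motion.

\begin{proposition}\label{prop:sum}
For every target,
\[
\int_0^\infty\bE[P_s^2]\,\rd s=\Sigma,\qquad
\int_0^\infty\bE[P_sQ_s]\,\rd s=\Id,\qquad
\int_0^\infty\bE[Q_s^2]\,\rd s=J,
\]
and the integrals converge absolutely.
\end{proposition}

\begin{proof}
The score of $Y_s$ is $-\sqrt s\,\bE[z\mid Y_s]$, and $\Cov(z\mid Y_s)=sP_s$. The Fisher information matrix of $Y_s$ is therefore $J(s)=s\Id-s^2M(s)$. The same score equals $\bE[\nabla\log\rho(x_1)\mid Y_s]$. In the Brownian realization this is a martingale, and it converges in $L^2$ to $\nabla\log\rho(x_1)$ because $Y_s\to x_1$ almost surely. Thus $J(s)\to J$, and consequently $sM(s)\to\Id$.

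The triple $(M(s),\,sM(s),\,J(s))$ therefore goes from $(\Sigma,0,0)$ at $s=0$ to $(0,\Id,J)$ at $s=\infty$. By \eqref{eq:loc}, its derivative is
\[
\big(-\bE[P_s^2],\ \bE[P_s-sP_s^2],\ \bE[\Id-2sP_s+s^2P_s^2]\big)
=\big(-\bE[P_s^2],\ \bE[P_sQ_s],\ \bE[Q_s^2]\big).
\]
The first and third integrals have positive semidefinite integrands. The second then converges absolutely by Cauchy--Schwarz.
\end{proof}

\subsection{The identity}\label{sec:identity}

\begin{definition}
The hyperbolic schedule with parameter $\omega>0$ is
\begin{equation}\label{eq:hyp}
\alpha_t=\sqrt{\frac{\sinh(2\omega(1-t))}{\sinh2\omega}},\qquad
\beta_t=\sqrt{\frac{\sinh(2\omega t)}{\sinh2\omega}} .
\end{equation}
\end{definition}

Both functions are monotone. Unlike the schedule of \cite{CVX}, this one does not satisfy $\alpha_t^2+\beta_t^2=1$.

\begin{theorem}[Exact formula]\label{thm:identity}
For every target and every $\omega>0$, the schedule \eqref{eq:hyp} satisfies, with $P=P_{s_t}$ and $Q=Q_{s_t}$,
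\begin{equation}\label{eq:pointwise}
(\nabla b_t(I_t))^2=\omega^2\Id+\frac{\omega\,\dot s_t}{2\sinh2\omega}\big(P^2+Q^2-2\cosh(2\omega)PQ\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:identity}
\bA=\omega^2\Id+\frac{\omega}{2\sinh2\omega}\big(\Sigma+J-2\cosh(2\omega)\Id\big).
\end{equation}
\end{theorem}

\begin{proof}
Put $u=2\omega t$ and $v=2\omega(1-t)$. Then
\[
\frac{\dot\beta_t}{\beta_t}=\omega\coth u,\quad
\frac{\dot\alpha_t}{\alpha_t}=-\omega\coth v,\quad
s_t=\frac{\sinh u}{\sinh v},\quad
\dot s_t=\frac{2\omega\sinh2\omega}{\sinh^2v}.
\]
From \eqref{eq:jac} and $\Id=s_tP+Q$ we get
\[
\nabla b_t(I_t)=\frac{\omega}{\sinh v}(P\cosh u-Q\cosh v),\qquad
\omega\Id=\frac{\omega}{\sinh v}(P\sinh u+Q\sinh v).
\]
The matrices $P$ and $Q$ commute. Subtracting the squares of these two expressions gives
\[
(\nabla b_t(I_t))^2-\omega^2\Id=\frac{\omega^2}{\sinh^2v}\big(P^2+Q^2-2\cosh(u+v)PQ\big),
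\]
which is \eqref{eq:pointwise}. Take expectations, change variables from $t$ to $s_t\in(0,\infty)$, and apply Proposition~\ref{prop:sum}.
\end{proof}

\subsection{Minimax optimality}\label{sec:minimax}

\begin{theorem}[The minimax schedule]\label{thm:minimax}
For every $d\ge1$ and $\omega>0$,
\[
\min_{\alpha,\beta}\sup_{\mu^*\in\mathcal F_\omega}\|\bA\|=\omega^2,\qquad
\min_{\alpha,\beta}\sup_{\mu^*\in\mathcal F_\omega}\tr\bA=d\,\omega^2 .
\]
In both problems \eqref{eq:hyp} is the only minimizer. Moreover $\overline A(\mathcal F_\omega)\le d\,\omega^2$, and $\underline A(\mathcal F_\omega)=\overline A(\mathcal F_\omega)=\omega^2$ when $d=1$.
\end{theorem}

\begin{proof}
By \eqref{eq:identity}, the schedule \eqref{eq:hyp} has $\bA\preceq\omega^2\Id$ on $\mathcal F_\omega$.

For the converse we use the Gaussian computation of \cite{CVX}. Let $\mu^*=\sfN(0,\Sigma)$, and let $e$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$. For any schedule, Cauchy--Schwarz gives
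\begin{equation}\label{eq:gausslower}
e^T\bA e=\frac14\int_0^1\Big(\frac{\rd}{\rd t}\log(\alpha_t^2+\lambda\beta_t^2)\Big)^2\rd t\ge\frac14\log^2\lambda,
\end{equation}
with equality only if $\alpha_t^2+\lambda\beta_t^2=\lambda^t$. Both targets $\sfN(0,e^{\pm2\omega}\Id)$ belong to $\mathcal F_\omega$. This proves the lower bounds, and shows that a minimizer satisfies $\alpha_t^2+e^{\pm2\omega}\beta_t^2=e^{\pm2\omega t}$ for both signs. The solution of these two equations is \eqref{eq:hyp}. The statements about $A_2$ follow from \eqref{eq:sandwich}.
\end{proof}

\begin{remark}
The hypothesis $\Id\preceq\nabla^2V\preceq\kappa\Id$ of \cite{CVX} implies $\Sigma\preceq\Id$ and $J\preceq\kappa\Id$. These two moment bounds alone give $\bA\preceq\frac14\log^2(\kappa+1)\,\Id$, by taking $e^{2\omega}=\kappa+1$. The Gaussian lower bound is $\frac14\log^2\kappa$.
\end{remark}

\subsection{Examples: Gaussians and Gaussian mixtures}

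\begin{example}[Two-sided curvature bounds]\label{ex:gauss}
Let $\mu^*\in\mathcal C_\omega$ and $H=\nabla^2V(x_1)$. Integration by parts gives $J=\bE H$, and the Brascamp--Lieb inequality gives $\Sigma\preceq\bE[H^{-1}]$. Since $H+H^{-1}\preceq2\cosh(2\omega)\Id$, we have $\mathcal C_\omega\subset\mathcal S_\omega$.

The posterior of $x_1$ given $Y_s$ has a potential with Hessian $\nabla^2V+s\Id$. By the Brascamp--Lieb and Cram\'er--Rao inequalities, the spectrum of $P_s^{-1}Q_s=P_s^{-1}-s\Id$ lies in $[e^{-2\omega},e^{2\omega}]$. The bracket in \eqref{eq:pointwise} equals $(Q-e^{2\omega}P)(Q-e^{-2\omega}P)$, so it is negative semidefinite. Hence $\|\nabla b_t(x)\|\le\omega$ everywhere. Together with \eqref{eq:gausslower}, this gives $\underline A(\mathcal C_\omega)=\overline A(\mathcal C_\omega)=\omega^2$. It also gives $\min A_2=\frac14\|\log\Sigma\|^2$ for every Gaussian, without the restriction $\Sigma\preceq\Id$.
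\end{example}

\begin{example}[Mixtures with any number of modes]
Let $\mu^*=\nu*\sfN(0,\Id)$ with $\Cov(\nu)\preceq R^2\Id$. Then $J\preceq\Id$, so $\mu^*\in\mathcal F_\omega$ for $\omega=\operatorname{arcsinh}(R/2)$. The hyperbolic schedule gives
\[
\bA\preceq\operatorname{arcsinh}^2(R/2)\,\Id,
\]
whatever the number, weights and positions of the modes. If $\nu$ has $n$ atoms, $\nabla b_t$ splits into a block of size at most $n-1$ and a multiple of the identity. In that case $A_2\le n\operatorname{arcsinh}^2(R/2)$ in every dimension.
\end{example}

\section{Dimension Dependence of Averaged Squared Lipschitzness}\label{sec:dimension}

The criterion $A_2$ can exceed $\|\bA\|$ because the worst direction varies with time and position. We now measure this effect.

\subsection{Log-concave distributions}
For log-concave targets the cross term in \eqref{eq:pointwise} has a sign. This lets us move the dimension inside the logarithm.

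\begin{proposition}\label{prop:lc}
Let $\mu^*$ be log-concave, and suppose that
\[
\int_0^\infty\bE\big[\|P_s\|^2+\|Q_s\|^2\big]\,\rd s\le K.
\]
Define $\Omega$ by $2\sinh2\Omega=K$. The hyperbolic schedule with parameter $\Omega$ satisfies
\[
\sqrt{A_2}\le\tfrac12\log(1+K)+\tfrac12 .
\]
One may take any $K\ge\tr(\Sigma+J)$.
\end{proposition}

\begin{proof}
The posterior is $s$-strongly log-concave, so $0\preceq P_s\preceq\Id/s$ and $P_sQ_s\succeq0$. Dropping this term from \eqref{eq:pointwise} gives
\[
\|\nabla b_t(I_t)\|^2\le\Omega^2+\frac{\Omega\,\dot s_t}{K}\big(\|P_{s_t}\|^2+\|Q_{s_t}\|^2\big).
\]
Hence $A_2\le\Omega^2+\Omega\le(\Omega+\frac12)^2$, and $e^{2\Omega}\le1+K$. The last claim follows by taking traces in Proposition~\ref{prop:sum}.
\end{proof}

\begin{theorem}[Log-concave targets]\label{thm:lc}
There is a universal constant $C$ such that, for all $\omega\ge\frac12$ and $d\ge3$,
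\begin{gather}
\omega+\tfrac12\log d-3\le\underline A(\mathcal L_\omega)^{1/2}\le\overline A(\mathcal L_\omega)^{1/2}\le\omega+\tfrac12\log d+2,\label{eq:L}\\
\omega+\tfrac12\log\log d-C\le\underline A(\mathcal S_\omega)^{1/2}\le\overline A(\mathcal S_\omega)^{1/2}\le\omega+\tfrac12\log\log d+C.\label{eq:S}
\end{gather}
\end{theorem}

\begin{proof}[Proof of the upper bounds]
On $\mathcal L_\omega$, apply Proposition~\ref{prop:lc} with $K=2d\cosh2\omega$, for which $1+K\le3de^{2\omega}$.

On $\mathcal S_\omega$, the Cram\'er--Rao inequality gives $P_s\succeq\Id/(s+e^{2\omega})$. Thus $\|Q_s\|\le e^{2\omega}/(s+e^{2\omega})$ and $\int_0^\infty\bE\|Q_s\|^2\rd s\le e^{2\omega}$. Proposition~\ref{prop:cov} gives $\int_0^\infty\bE\|P_s\|^2\rd s\le C_0\|\Sigma\|\log d$ with $C_0$ universal. Since $\|\Sigma\|\le2e^{2\omega}$, we can take $K=(1+2C_0)e^{2\omega}\log d$.
\end{proof}

The lower bounds are proved in Appendix~\ref{app:lower}. They come from a smoothed uniform law on a ball and from a product of logistic laws.

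\subsection{General distributions}
Without log-concavity, the bound $A_2\le\tr\bA$ is asymptotically sharp in the worst case, including its constant.

\begin{theorem}[General targets]\label{thm:general}
For every fixed $\omega>0$,
\[
\lim_{d\to\infty}\frac{\underline A(\mathcal F_\omega)}{d}=\lim_{d\to\infty}\frac{\overline A(\mathcal F_\omega)}{d}=\omega^2 .
\]
In particular, the schedule \eqref{eq:hyp} is asymptotically minimax for $A_2$ on $\mathcal F_\omega$.
\end{theorem}

The upper bound is part of Theorem~\ref{thm:minimax}. The lower bound starts from a quantity that does not depend on the schedule.

\begin{proposition}\label{prop:sd}
For every target and every schedule,
\[
\sqrt{A_2}\ge\frac12\int_0^\infty\sqrt{\Var\|P_s\|}\ \rd s .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:jac}, the number $\dot\alpha_t/\alpha_t+\frac12\dot s_t\|P_{s_t}\|$ is an eigenvalue of $\nabla b_t(I_t)$. Its second moment is at least its variance. By Cauchy--Schwarz in time,
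\[
\sqrt{A_2}\ge\frac12\int_0^1|\dot s_t|\sqrt{\Var\|P_{s_t}\|}\ \rd t .
\]
The claim follows because $t\mapsto s_t$ is a $C^1$ map of $(0,1)$ onto $(0,\infty)$.
\end{proof}

In Appendix~\ref{app:general} we construct Gaussian mixtures for which, at almost every $s$ in a long interval, $\|P_s\|$ is of order $d$ with probability of order $1/d$. The means are arranged in a random tree, and the $i$th child of a node has weight proportional to $1/i$. With these weights, the noise level at which the sampled child becomes identifiable is spread over an interval, so a schedule has no single place to slow down.

\section{Conclusions}
The logarithmic bound found for Gaussians in \cite{CVX} holds in each direction for all targets with the same bound on $\Sigma+J$. It holds with the same constant, and the hyperbolic schedule is the only one that achieves this. In operator norm, successive weakenings of the curvature assumption cost an additive $\frac12\log\log d$, an additive $\frac12\log d$, and a factor $\sqrt d$. The hyperbolic family has one parameter and can be applied to a trained model through the transfer formula of \cite[Proposition 3.1]{CVX}.

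Our statements concern the exact drift. We do not derive a discretization error bound from $A_2$, and we report no experiments. For a particular non-Gaussian target, a tuned schedule may do better than the minimax one.

\begin{thebibliography}{99}
\bibitem{ABV} M.~S. Albergo, N.~M. Boffi and E.~Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797, 2023.
\bibitem{Becker} C.~Becker, T.~Kargin, K.~Hassibi, A.~Ozdaglar and P.~A. Parrilo. Elliptic sampling: optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542, 2026.
\bibitem{Benton} J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
\bibitem{BP} G.~Brigati and F.~Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. \emph{Electron. Commun. Probab.}, 2025.
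\bibitem{BS} R.~Bustin and S.~Shamai. MMSE of ``bad'' codes. arXiv:1106.1017, 2011.
\bibitem{CVX} Y.~Chen, E.~Vanden-Eijnden and J.~Xu. Lipschitz-guided design of interpolation schedules in generative models. arXiv:2509.01629, 2025.
\bibitem{Claustre} A.~Claustre, H.~Negrel, C.~Boyer, K.~Nadjahi and E.~Vanden-Eijnden. Gaussian flow-matching schedules: implications for sampling and training. arXiv:2609.25839, 2026.
\bibitem{CDG} G.~Conforti, A.~Durmus and M.~Gentiloni~Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. \emph{SIAM J. Math. Data Sci.}, 2025.
\bibitem{Eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
\bibitem{ELS} R.~Eldan, J.~Lehec and Y.~Shenfeld. Stability of the logarithmic Sobolev inequality via the F\"ollmer process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2020.
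\bibitem{GHJ} Y.~Gao, J.~Huang and Y.~Jiao. Gaussian interpolation flows. \emph{J. Mach. Learn. Res.}, 2024.
\bibitem{GJ} Y.~Gao and Y.~Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.
\bibitem{HV} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 1993.
\bibitem{KL} B.~Klartag and J.~Lehec. Bourgain's slicing problem and KLS isoperimetry up to polylog. \emph{Geom. Funct. Anal.}, 2022.
\bibitem{KLnote} B.~Klartag and J.~Lehec. A note on slicing. arXiv:2611.32328, 2026.
\bibitem{KWS} S.~T. Kong, W.~Wang and R.~Srikant. Noise schedule design for diffusion models: an optimal control perspective. arXiv:2605.21911, 2026.
\bibitem{Letwin} B.~Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.
\bibitem{MGS} N.~Merhav, D.~Guo and S.~Shamai. Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. arXiv:0812.4889, 2008.
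\bibitem{Steph} A.~St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
\bibitem{TRZM} P.~Tsimpos, Z.~Ren, J.~Zech and Y.~Marzouk. Optimal scheduling of dynamic transport. COLT, 2025. arXiv:2504.14425.
\bibitem{Wainwright} M.~J. Wainwright. Denoising growth complexity: data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.
\bibitem{XP} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\appendix

\section{Technical Details for Log-Concave Distributions}

\subsection{The posterior covariance in operator norm}
We use the following theorem of \cite{Letwin}; see also \cite[Theorem 2]{KLnote}. There is a universal constant $\kappa_3$ such that every centered log-concave vector $\xi$ with identity covariance satisfies
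\begin{equation}\label{eq:third}
\big\|\bE[(\xi\cdot e)\,\xi\xi^T]\big\|_F\le\kappa_3|e|\qquad\text{for all }e\in\bR^d .
\end{equation}
The next argument follows \cite{Eldan,KL}. We include it because our targets are not isotropic.

\begin{proposition}\label{prop:cov}
There is a universal $C_0$ such that every log-concave target in dimension $d\ge3$ satisfies $\int_0^\infty\bE\|P_s\|^2\,\rd s\le C_0\|\Sigma\|\log d$.
\end{proposition}

\begin{proof}
Both sides scale quadratically under dilation of $x_1$, so assume $\|\Sigma\|=1$. In the Brownian realization, $P_0=\Sigma$ and \cite{Eldan,KL}
\[
\rd P_s=\sum_{i=1}^dH_{i,s}\,\rd\bar B^i_s-P_s^2\,\rd s,\qquad
H_{i,s}=\bE[\zeta_i\,\zeta\zeta^T\mid Y_s],\quad \zeta=x_1-\bE[x_1\mid Y_s].
\]
The posterior is log-concave. Applying \eqref{eq:third} to $P_s^{-1/2}\zeta$ gives, for unit $e$,
\[
e^T\sum_iH_{i,s}^2\,e=\big\|\bE[(\zeta\cdot e)\zeta\zeta^T\mid Y_s]\big\|_F^2\le\kappa_3^2\|P_s\|^3 .
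\]
Let $\tau$ be the first time at which $\|P_s\|=2$, and let $W_s$ be the martingale part of $P$ stopped at $\tau$, with $W_0=0$. For symmetric $W$ and $H$, the second derivative of $\tr\exp$ at $W$ in direction $H$ is at most $\tr(e^WH^2)$. It\^o's formula therefore gives $\bE\tr e^{\theta W_s}\le d\exp(4\kappa_3^2\theta^2s)$ for $\theta>0$.

On $\{\tau\le s\}$ we have $P_\tau\preceq\Sigma+W_s$, so $W_s$ has an eigenvalue at least $1$. Optimizing $\theta$ yields $\bP(\tau\le s)\le de^{-c/s}$ with $c=1/(16\kappa_3^2)$. Since $\|P_s\|\le1/s$,
\[
\bE\|P_s\|^2\le\min\{4+ds^{-2}e^{-c/s},\ s^{-2}\}.
\]
Use the first bound for $s\le c/\log d$ and the second afterwards. The integral is at most $4c/\log d+(1+\log d)/c$.
\end{proof}

\subsection{Lower bounds in Theorem~\ref{thm:lc}}\label{app:lower}
Both examples reduce to a flow on an interval. Let $f_t$, $0<t<1$, be positive $C^1$ densities whose distribution functions satisfy $\partial_tF_t=-\bar b_tf_t$. Suppose that $f_t$ converges locally uniformly to positive continuous densities $f_0,f_1$ at the endpoints. For $u\in(0,1)$, the quantile $r_t=F_t^{-1}(u)$ solves $\dot r_t=\bar b_t(r_t)$. The continuity equation gives $\frac{\rd}{\rd t}\log f_t(r_t)=-\bar b_t'(r_t)$, so
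\begin{equation}\label{eq:quantile}
\int_0^1|\bar b_t'(r_t)|\,\rd t\ge\Big|\log\frac{f_1(r_1)}{f_0(r_0)}\Big| .
\end{equation}
In both examples the target density is positive, continuous and vanishes at infinity. The densities of $I_t$ then converge uniformly at the endpoints, so \eqref{eq:quantile} applies to every schedule.

\begin{proof}[Proof of the lower bound in \eqref{eq:L}]
Take $\rho(x)\propto\exp(-(|x|/R)^d)$ with $R=2\sqrt d\,e^{-\omega}$. This density is log-concave, and $\xi=(|x_1|/R)^d$ is a standard exponential variable. Therefore
\[
\Sigma=\frac{R^2}{d}\Gamma\Big(1+\frac2d\Big)\Id\preceq4e^{-2\omega}\Id,\qquad
J=\frac{d}{R^2}\Gamma\Big(3-\frac2d\Big)\Id\preceq\frac12e^{2\omega}\Id .
\]
Since $e^{4\omega}\ge6$, the target belongs to $\mathcal L_\omega$.

By symmetry, $b_t(x)=\bar b_t(|x|)\,x/|x|$, and $\bar b_t'(|x|)$ is an eigenvalue of $\nabla b_t(x)$. Apply \eqref{eq:quantile} to the density $f_t$ of $|I_t|$ and average over $u$. This gives
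\[
\sqrt{A_2}\ge\int_0^1\bE\|\nabla b_t(I_t)\|\,\rd t\ge\bE\log f_1(|x_1|)-\log\max f_0 .
\]
We have $f_1(|x_1|)=(d/R)\,\xi^{1-1/d}e^{-\xi}$ and $-0.58<\bE\log\xi<0$. Hence
\[
\bE\log f_1(|x_1|)\ge\omega+\tfrac12\log d-\log2-1.58 .
\]
To the right of its mode $\sqrt{d-1}$, the density $f_0$ of $|z|$ satisfies $(\log f_0)''\ge-2$. Thus $1\ge\max f_0\int_0^\infty e^{-r^2}\rd r$, that is, $\max f_0\le2/\sqrt\pi$. The constants lost add up to less than $3$.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:S}]
Let $x_1$ have independent logistic coordinates of scale $\sigma=e^\omega/2$. Each has density $f_1=F_1(1-F_1)/\sigma$, and
\[
\Sigma=\frac{\pi^2}{12}e^{2\omega}\Id,\qquad J=\frac43e^{-2\omega}\Id,\qquad 0\preceq\nabla^2V\preceq2e^{-2\omega}\Id .
\]
For $\omega\ge\frac12$ this target belongs to $\mathcal S_\omega$.

The drift acts on each coordinate by the same function $\bar b_t$. Let $F_t$ be the distribution function of one coordinate of $I_t$, and put $X_t^i=F_t^{-1}(F_0(z_i))$. Then $X_t$ has the law of $I_t$. For every $i$, \eqref{eq:quantile} and the Gaussian tail bound $F_0(-|z_i|)\le f_0(z_i)/|z_i|$ give
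\[
\int_0^1\|\nabla b_t(X_t)\|\,\rd t\ge\log\frac{\sigma f_0(z_i)}{F_0(z_i)F_0(-z_i)}\ge\log(\sigma|z_i|).
\]
Hence $\sqrt{A_2}\ge\log\sigma+\bE\log\max_i|z_i|\ge\omega+\frac12\log\log d-C$.
\end{proof}

\section{Technical Details for General Distributions}\label{app:general}

This appendix proves the lower bound in Theorem~\ref{thm:general}.

\subsection{A random Gaussian mixture}
Put $\lambda=\cosh2\omega$ and
\[
v(s)=\frac{s+\lambda}{\lambda s+1},
\]
which decreases from $\lambda$ to $1/\lambda$ on $(0,\infty)$. Fix a grid $0<s_0<\dots<s_m<\infty$ and let $v_l=v(s_l)$. In this appendix, subscripts on $s$ refer to the grid, which stays fixed as $d\to\infty$. For $1\le l\le m$ define
\[
R_l(s)=\frac12\log\frac{1+sv_{l-1}}{1+sv_l},\qquad
\Delta_l(s)=2R_l'(s)=\frac{v_{l-1}}{1+sv_{l-1}}-\frac{v_l}{1+sv_l}\in(0,v_0),
\]
and $r_l=R_l(s_l)-R_l(s_{l-1})>0$. The index sets and weights are
\[
\mathcal N_l=\big\{i\in\mathbb N:\ R_l(s_{l-1})\le\tfrac1d\log i\le R_l(s_l)\big\},\qquad
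w_{l,i}=\frac1{iZ_l},
\]
where $Z_l=\sum_{i\in\mathcal N_l}1/i=dr_l+o(1)$. All weights are exponentially small in $d$.

Define random probability measures recursively by
\[
\sfM_m=\sfN(0,v_m\Id),\qquad \sfM_{l-1}=\sum_{i\in\mathcal N_l}w_{l,i}\,\nu_{l,i},
\]
where the $\nu_{l,i}$ are independent \emph{branches of level $l$}. Such a branch is a copy of $\sfM_l$ translated by an independent $\sfN(0,(v_{l-1}-v_l)\Id)$ vector. By induction,
\begin{equation}\label{eq:mean}
\bE\,\nu_{l,i}=\bE\,\sfM_{l-1}=\sfN(0,v_{l-1}\Id).
\end{equation}
Our target is $\sfM_0$. It is a finite Gaussian mixture indexed by the leaves of a tree of depth $m$.

Its components have covariance $v_m\Id$, so $J\preceq\Id/v_m\preceq\lambda\Id$. The second moment matrices of the $\nu_{1,i}$ are independent and have mean $v_0\Id$. By \eqref{eq:mean} and Jensen's inequality,
\[
\bE\Big\|\int xx^T\,\sfM_0(\rd x)-v_0\Id\Big\|_F^2\le v_0^2\,d(d+2)\sum_iw_{1,i}^2\to0 .
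\]
Since $v_0<\lambda$, it follows that
\begin{equation}\label{eq:member}
\bP(\Sigma\preceq\lambda\Id\text{ and }\sfM_0\in\mathcal F_\omega)\to1 .
\end{equation}

\subsection{Large values of the posterior covariance}
For a probability measure $\pi$ define a truncated largest variance,
\[
D(\pi)=\sup_{|e|=1}\frac12\iint\min\Big\{\frac{(e\cdot(x-x'))^2}{d},\,v_0\Big\}\,\pi(\rd x)\pi(\rd x')\le\frac{\|\Cov(\pi)\|}{d}.
\]
Fix $\eta>0$. For a target $\mu$, let
\[
\Psi_s(\mu)=\bE\big[(D(\pi)-\eta)_+^2\big],
\]
where $\pi$ is the posterior of $x_1\sim\mu$ given $Y_s$. For $s\in(s_{k-1},s_k)$ set
\[
\psi_s(p)=\frac{\big(p(1-p)\Delta_k(s)-2\eta\big)_+^2}{p},\qquad
h_\eta(s)=\frac1{r_k}\int_0^1\frac{\psi_s(p)}{p(1-p)}\,\rd p .
\]
The function $\psi_s$ is continuous with compact support in $(0,1)$. As $\eta\downarrow0$,
\begin{equation}\label{eq:h}
h_\eta(s)\uparrow\frac{\Delta_k(s)^2}{r_k}\int_0^1(1-p)\,\rd p=\frac{\Delta_k(s)^2}{2r_k}.
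\end{equation}

\begin{proposition}\label{prop:spike}
For $1\le k\le m$ and $s\in(s_{k-1},s_k)$,
\[
\liminf_{d\to\infty}\ d\;\bE\,\Psi_s(\sfM_0)\ge h_\eta(s).
\]
\end{proposition}

\begin{proof}
Limits of random variables are in probability, and $\varphi_v$ is the density of $\sfN(0,v\Id)$.

\medskip\noindent\textbf{Step 1: the joint law of the tree and the sample.}
A sample from $\sfM_0$ follows a path $(n_1,\dots,n_m)$ in the tree. The weights are deterministic, so the path is independent of the tree. We may therefore generate the tree, the path and $Y=Y_s$ from the following independent variables:
\begin{itemize}
\item indices $n_l$ with laws $(w_{l,i})_i$;
\item vectors $U_l\sim\sfN(0,(v_{l-1}-v_l)\Id)$ and $G\sim\sfN(0,(v_m+1/s)\Id)$;
\item branches $\nu_{l,i}$ of level $l$, for all $l$ and all $i\in\mathcal N_l$.
\end{itemize}
Put $S_0=0$, $S_l=U_1+\dots+U_l$ and $Y=S_m+G$. Define
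\begin{equation}\label{eq:spine}
\mu_m=\sfN(S_m,v_m\Id),\qquad
\mu_{l-1}=w_{l,n_l}\,\mu_l+\sum_{i\ne n_l}w_{l,i}\,\delta_{S_{l-1}}*\nu_{l,i}.
\end{equation}
Then $\mu_0$ plays the role of $\sfM_0$, and $\mu_l$ is the component below the sampled node of depth $l$. The branches $\nu_{l,n_l}$ are not used in the tree. We keep them so that sums over all $i$ do not depend on the path.

Let $\mathcal G=\sigma(U_1,\dots,U_m,G)$, and let $\mathcal H$ be generated by all the listed variables except $n_k$. We write $o_*(1)$ for a quantity whose absolute value is bounded by an $\mathcal H$-measurable variable tending to $0$. Such errors remain small when we restrict $n_k$ to a set of small probability. Define
\begin{gather*}
g_l=\varphi_{v_l+1/s}(Y-S_l),\qquad \Lambda_l=(\mu_l*\varphi_{1/s})(Y),\\
L_{l,i}=\frac{(\nu_{l,i}*\varphi_{1/s})(Y-S_{l-1})}{g_{l-1}},\qquad
\theta_l=w_{l,n_l}\frac{g_l}{g_{l-1}} .
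\end{gather*}
For each $l$, the $L_{l,i}$ are i.i.d.\ given $\mathcal G$, with conditional mean $1$ by \eqref{eq:mean}. From \eqref{eq:spine},
\begin{equation}\label{eq:rec}
\frac{\Lambda_{l-1}}{g_{l-1}}=\theta_l\frac{\Lambda_l}{g_l}+\sum_{i\ne n_l}w_{l,i}L_{l,i}.
\end{equation}
Since $Y-S_l\sim\sfN(0,(v_l+1/s)\Id)$, the law of large numbers gives
\begin{equation}\label{eq:lln}
\tfrac1d\log(g_l/g_{l-1})\to R_l(s).
\end{equation}
Each $R_l$ is strictly increasing. By the definition of $\mathcal N_l$,
\begin{equation}\label{eq:theta}
\theta_l\to\infty\quad\text{for }l<k,\qquad \theta_l\to0\quad\text{for }l>k.
\end{equation}

\medskip\noindent\textbf{Step 2: the likelihood sums.}
Put $q=q_k=(R_k(s_k)-R_k(s))/r_k\in(0,1)$, and $q_l=1$ for $l>k$. We show by downward induction on $l=m,\dots,k$ that
\begin{equation}\label{eq:claim}
\frac{\Lambda_l}{g_l}\to1,\qquad
\sum_{i\in\mathcal N_l}w_{l,i}L_{l,i}\to q_l,\qquad
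\max_{i\in\mathcal N_l}w_{l,i}L_{l,i}\to0 .
\end{equation}
All three variables are $\mathcal H$-measurable. We have $\Lambda_m=g_m$. For $l>k$, the three limits at level $l$ imply the first limit at level $l-1$, by \eqref{eq:rec} and \eqref{eq:theta}. It remains to derive the last two limits from the first.

Fix $\epsilon>0$, and call $i$ \emph{typical} if $|\frac1d\log L_{l,i}-R_l(s)|\le\epsilon$. Compare the two pairs
\[
(Y-S_{l-1},\ \nu_{l,i})\qquad\text{and}\qquad(Y-S_{l-1},\ \delta_{-S_{l-1}}*\mu_l).
\]
In both, the second entry is distributed as a branch $\nu$ of level $l$. In the first pair, the first entry is independent of $\nu$ and has density $\varphi_{v_{l-1}+1/s}$. In the second pair, it has conditional density $\nu*\varphi_{1/s}$. The likelihood ratio of the second law to the first takes the value $L_{l,i}$ at the first pair and $\Lambda_l/g_{l-1}$ at the second. Hence, by \eqref{eq:lln} and $\Lambda_l/g_l\to1$,
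\begin{equation}\label{eq:bias}
\bE\big[L_{l,i}\mathbf 1\{i\text{ is not typical}\}\big]
=\bP\big(|\tfrac1d\log(\Lambda_l/g_{l-1})-R_l(s)|>\epsilon\big)\to0 .
\end{equation}
So the indices that are not typical contribute $o(1)$ in expectation to $\sum_iw_{l,i}L_{l,i}$. We split the typical indices into three ranges.
\begin{itemize}
\item Suppose $\frac1d\log i\le R_l(s)-2\epsilon$. By Markov's inequality, each index is typical with probability at most $e^{-d(R_l(s)-\epsilon)}$. With probability at least $1-e^{-\epsilon d}$, this range contains no typical index.
\item Suppose $|\frac1d\log i-R_l(s)|<2\epsilon$. The expected contribution is at most the total weight of this range, which is at most $4\epsilon/r_l+o(1)$.
\item Suppose $\frac1d\log i\ge R_l(s)+2\epsilon$. For large $d$, each typical term $w_{l,i}L_{l,i}$ is at most $e^{-\epsilon d}$. Given $\mathcal G$, their sum therefore has variance at most $e^{-\epsilon d}$. By \eqref{eq:bias}, its conditional mean differs from the total weight of this range by a quantity tending to $0$. That weight is $q_l+O(\epsilon)+o(1)$.
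\end{itemize}
Letting $d\to\infty$ and then $\epsilon\to0$ proves \eqref{eq:claim}.

\medskip\noindent\textbf{Step 3: the shape of the posterior.}
The posterior $\pi$ is proportional to $\varphi_{1/s}(Y-x)\mu_0(\rd x)$. Divide this measure by $g_{k-1}\prod_{l<k}w_{l,n_l}$ and split it according to the nodes of depth $k$.
\begin{enumerate}
\item[(a)] The sampled node has mass $\theta_k\Lambda_k/g_k=\theta_k(1+o_*(1))$.
\item[(b)] Its siblings have total mass $q+o_*(1)$, and the largest has mass $o_*(1)$, by \eqref{eq:claim}.
\item[(c)] The nodes that leave the sampled path at depth $l<k$ have total mass at most $(\theta_l\cdots\theta_{k-1})^{-1}\sum_iw_{l,i}L_{l,i}$. This is $o_*(1)$ by \eqref{eq:theta}, since the sum has mean $1$.
\end{enumerate}
Put $p=\theta_k/(\theta_k+q)$. The sampled node has posterior probability $\hat p=p+o_*(1)$, and the largest posterior probability of any other node of depth $k$ is $o_*(1)$.

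Next we locate parts (a) and (b). Let $a_l=S_l+\frac{sv_l}{1+sv_l}(Y-S_l)$, so that
\begin{equation}\label{eq:square}
\varphi_{1/s}(Y-x)\,\varphi_{v_l}(x-S_l)=g_l\,\varphi_{v_l/(1+sv_l)}(x-a_l).
\end{equation}
After averaging over the tree, $(U_1,\dots,U_m,x_1,Y)$ is jointly Gaussian. Given $Y,U_1,\dots,U_l$, the vector $x_1$ then has mean $a_l$ and covariance $\frac{v_l}{1+sv_l}\Id$. Orthogonality of martingale increments gives $a_k-a_{k-1}\sim\sfN(0,\Delta_k(s)\Id)$, and so $|a_k-a_{k-1}|^2/d\to\Delta_k(s)$.

Let $e$ be the unit vector in the direction of $a_k-a_{k-1}$. For $l\in\{k-1,k\}$ define the $\mathcal G$-measurable slab
\[
T_l=\{x:\ |e\cdot(x-a_l)|\le d^{1/4}\}.
\]
If $l<m$, then \eqref{eq:mean}, \eqref{eq:square} and Chebyshev's inequality give
\[
\bE\Big[\frac1{g_l}\sum_iw_{l+1,i}\int_{T_l^c}\varphi_{1/s}(Y-x)\,(\delta_{S_l}*\nu_{l+1,i})(\rd x)\ \Big|\ \mathcal G\Big]\le\frac{v_0}{\sqrt d}.
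\]
With $l=k-1$, this shows that part (b) has mass $o_*(1)$ outside $T_{k-1}$. With $l=k<m$, and using $\theta_{k+1}\Lambda_{k+1}/g_{k+1}=o_*(1)$ for the sampled child, it shows that part (a) has mass $\theta_k\,o_*(1)$ outside $T_k$. For $k=m$ the latter follows directly from \eqref{eq:square}. Thus $\pi(T_k)\ge p-o_*(1)$ and $\pi(T_{k-1})\ge1-p-o_*(1)$.

In the definition of $D$, use the direction $e$ and keep only the pairs with one point in each slab. Since $\Delta_k(s)<v_0$, we obtain
\begin{equation}\label{eq:D}
D(\pi)\ge p(1-p)\Delta_k(s)-o_*(1).
\end{equation}

\medskip\noindent\textbf{Step 4: averaging over the index.}
Let $\mathcal E$ be the event that the sampled node is the unique most probable node of depth $k$. Given the tree and $Y$, the sampled node is distributed according to the posterior. Hence the conditional expectation of $\mathbf 1_{\mathcal E}/\hat p$ is at most $1$, and
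\[
\bE\,\Psi_s(\sfM_0)\ge\bE\big[(D(\pi)-\eta)_+^2\,\mathbf 1_{\mathcal E}/\hat p\big].
\]
Choose events $\mathcal B_d\in\mathcal H$ with $\bP(\mathcal B_d)\to1$ on which all the $o_*(1)$ errors above, and the error in \eqref{eq:lln}, are bounded by a deterministic $o(1)$. If $\psi_s(p)>0$, then $p>2\eta/v_0$. In that case, on $\mathcal B_d$ and for large $d$, the event $\mathcal E$ occurs, $\hat p\le(1+o(1))p$, and the error in \eqref{eq:D} is at most $\eta$. Therefore
\[
\bE\,\Psi_s(\sfM_0)\ge(1-o(1))\,\bE\big[\mathbf 1_{\mathcal B_d}\,\psi_s(p)\big].
\]
Now $p=1/(1+n_k/N)$, where $N=g_k/(qZ_kg_{k-1})$ is $\mathcal H$-measurable. On $\mathcal B_d$ we have $\frac1d\log N=R_k(s)+o(1)$, and $R_k(s)$ lies strictly inside the interval that defines $\mathcal N_k$. The index $n_k$ is independent of $\mathcal H$. A Riemann sum with mesh $1/N$ gives, uniformly on $\mathcal B_d$,
\[
Z_k\,\bE[\psi_s(p)\mid\mathcal H]
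=\sum_{i\in\mathcal N_k}\frac1i\,\psi_s\Big(\frac1{1+i/N}\Big)
\to\int_0^\infty\psi_s\Big(\frac1{1+x}\Big)\frac{\rd x}{x}=r_k\,h_\eta(s).
\]
Since $Z_k/d\to r_k$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
We first pass from the average over trees to a single tree. The functional $D$ takes values in $[0,v_0/2]$ and is $v_0$-Lipschitz in total variation. For two targets $\mu,\mu'$ with posteriors $\pi,\pi'$, the triangle inequality for the joint laws of $(x_1,Y_s)$ gives $\bE_\mu\TV(\pi,\pi')\le2\TV(\mu,\mu')$. It follows that
\[
|\Psi_s(\mu)-\Psi_s(\mu')|\le3v_0^2\,\TV(\mu,\mu').
\]
Resampling the branch $\nu_{1,i}$ changes $\sfM_0$ by at most $w_{1,i}$ in total variation. By the Efron--Stein inequality, $\Var\Psi_s(\sfM_0)\le9v_0^4\sum_iw_{1,i}^2$, which is exponentially small in $d$. With Proposition~\ref{prop:spike}, this shows that for each $s\in(s_0,s_m)$ off the grid,
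\begin{equation}\label{eq:quenched}
\min\{d\,\Psi_s(\sfM_0),\,h_\eta(s)\}\to h_\eta(s)\quad\text{in probability.}
\end{equation}

Now fix a realization $\mu^*$ of $\sfM_0$ with $\Sigma\preceq\lambda\Id$. Proposition~\ref{prop:sum} gives $\int_0^\infty(\bE\|P_s\|)^2\rd s\le\lambda d$. Thus $\bE\|P_s\|\le\eta d$ outside a set of $s$ of measure at most $\lambda/(\eta^2d)$. Outside that set,
\[
\Var\|P_s\|\ge\bE\big[(\|P_s\|-\eta d)_+^2\big]\ge d^2\,\Psi_s(\mu^*).
\]
Since $h_\eta$ is bounded, Proposition~\ref{prop:sd} yields
\[
\inf_{\alpha,\beta}\sqrt{A_2/d}\ge\frac12\int_{s_0}^{s_m}\min\{d\,\Psi_s(\mu^*),\,h_\eta(s)\}^{1/2}\,\rd s-O(1/d).
\]
By \eqref{eq:quenched} and bounded convergence, the integral tends in probability to $\int_{s_0}^{s_m}h_\eta^{1/2}\,\rd s$. By \eqref{eq:member}, we may choose realizations in $\mathcal F_\omega$ along which it converges to this value. Letting $\eta\downarrow0$, and using \eqref{eq:h} and $\int_{s_{k-1}}^{s_k}\Delta_k\,\rd s=2r_k$, we get
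\[
\liminf_{d\to\infty}\sqrt{\underline A(\mathcal F_\omega)/d}\ge\frac12\sum_{k=1}^m\sqrt{2r_k},\qquad
2r_k=\int_{s_{k-1}}^{s_k}\int_{v_k}^{v_{k-1}}\frac{\rd v\,\rd s}{(1+sv)^2}.
\]
Finally, refine the grid, and then let $s_0\to0$ and $s_m\to\infty$. The lower bound converges to
\[
\frac12\int_0^\infty\frac{\sqrt{-v'(s)}}{1+sv(s)}\,\rd s
=\frac12\int_0^\infty\frac{\sinh2\omega}{(s+e^{2\omega})(s+e^{-2\omega})}\,\rd s=\omega .
\]
Together with $\underline A(\mathcal F_\omega)\le\overline A(\mathcal F_\omega)\le d\,\omega^2$, this proves the theorem. \qed

\end{document}
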